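# Sampling Polytopes in Almost Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce the anchored walk, an MCMC algorithm for the uniform distribution on a polytope $\{x\in\mathbb R^d : Ax\le b\}$ with $n$ constraints. For every fixed $\varepsilon>0$, it turns polylogarithmically many draws from a warm distribution into a nearly uniform sample using $\widetilde O(d^{\varepsilon}\operatorname{nnz}(A)+d^{O(1/\varepsilon^2)})$ arithmetic operations, where $\operatorname{nnz}(A)\le nd$ counts the nonzero entries of $A$. No assumption is made on the conditioning of the polytope. In comparison, the Vaidya walk of Chen, Dwivedi, Wainwright and Yu takes $O(n^{1/2}d^{3/2})$ steps and recent weighted Dikin walks take $\widetilde O(d^2)$ steps, each of which solves linear systems involving all constraints. When $n$ exceeds a fixed polynomial in $d$, our bound is within a factor $\widetilde O(d^\varepsilon)$ of optimal. The proof rests on a geometric result: the normals of the thin caps of inverse-polynomial volume in a convex body form only polynomially many clusters.

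## 1 Introduction

Drawing a uniform point from a polytope is a basic step in volume computation, randomized optimization and inference under linear constraints. In high dimensions it is usually done by Markov chain Monte Carlo (MCMC). The cost of a sample is then the mixing time of the chain multiplied by the cost of a step.

We consider a polytope $\mathcal K=\{x\in\mathbb R^d: Ax\le b\}$ with $A\in\mathbb R^{n\times d}$, in the regime $n\gg d$. Kannan and Narayanan (2012) proved that the Dikin walk mixes in $O(nd)$ steps from a warm start. Chen, Dwivedi, Wainwright and Yu (2018) reduced the dependence on $n$. Their main theorem gives $O(n^{1/2}d^{3/2})$ steps for the Vaidya walk, and they also obtained $\widetilde O(d^{5/2})$ steps for the John walk. The rate $\widetilde O(d^2)$ that they conjectured has now been established (Chen and Kook, 2026; see also Lu, 2026).

Each step of these walks reads the whole matrix. Even for a polytope in isotropic position, the best bound known to us amounts to evaluating every constraint about $d$ times (Mangoubi and Vishnoi, 2019). This raises the question of whether a sample can cost little more than reading the constraints once. We show that it can, provided that $n$ is a sufficiently large polynomial in $d$.

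**Our contributions:** We give a walk that mixes in $\widetilde O(d^\varepsilon)$ steps from a warm start. Each step costs $\widetilde O(\operatorname{nnz}(A))$ plus a polynomial in $d$. The walk needs an approximation to the covariance matrix of $\mathcal K$, which we compute within the same budget from only polylogarithmically many warm draws. We also show that $\Omega(\operatorname{nnz}(A))$ operations are necessary. The additive polynomial has large degree, so the results give no improvement when $n$ is comparable to $d$.

Section 2 reviews earlier walks, and Section 3 states the results. Section 4 describes the implementation of a step. Section 5 contains the proofs, with three lemmas deferred to the appendices. Section 6 lists open questions.

**Notation:** We write $a_i^\top$ for the rows of $A$, all nonzero, and $s_i(x)=b_i-\langle a_i,x\rangle$ for the slacks. The polytope is bounded and full-dimensional. Its uniform distribution $\pi$ has mean $x^\star$ and covariance $\Sigma$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathbb B$ the unit ball, and $\zeta,\zeta'$ fresh standard Gaussian vectors. The universal constant $C$ may change from line to line. In formal statements, $\widetilde O$ hides powers of $\log(nM/\delta)$, where $M$ is the warmness and $\delta$ the accuracy. We count operations on real numbers, including rounding and scalar Gaussian or uniform draws.

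## 2 Background and problem set-up

### 2.1 Markov chains and mixing

A distribution $\mu_0$ is *$M$-warm* if $\mu_0(S)\le M\pi(S)$ for every measurable $S$. For a transition operator $\mathcal T$ that preserves $\pi$, the $\delta$-mixing time from $\mu_0$ is the least $k$ with $\|\mathcal T^k(\mu_0)-\pi\|_{\rm TV}\le\delta$. We will often use the fact that an event about a trajectory is at most $M$ times as likely from $\mu_0$ as from $\pi$.

### 2.2 Sampling from polytopes

**Interior point walks:** The Dikin, Vaidya and John walks propose Gaussian moves whose inverse covariance is a weighted sum of the matrices $a_ia_i^\top/s_i(x)^2$. Mangoubi and Vishnoi (2024) lowered the cost of a Dikin step to roughly the input size, keeping its mixing time. Riemannian Hamiltonian Monte Carlo takes $\widetilde O(nd^{2/3})$ or $\widetilde O(n^{1/3}d^{4/3})$ steps, depending on the barrier (Lee and Vempala, 2018; Gatmiry, Kelner and Vempala, 2024). The sampler of Gu, Shi, Tian and Yang (2026) takes $\widetilde O(n)$ iterations and needs no warm start.

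**Ball walk:** On an isotropic body, the ball walk mixes in $\widetilde O(d^2)$ steps. Mangoubi and Vishnoi (2019) skip constraints that are too far away to be violated, so that about $n/d$ of them are checked per step. Jia, Laddha, Lee and Vempala (2021) use this device in an iterative rounding algorithm. These works are the closest in spirit to ours.

**In-and-Out:** One move of this chain draws $y\sim\mathcal N(x,hI)$ and then draws the new state from $\mathcal N(y,hI)$ conditioned on $\mathcal K$. It is the proximal sampler of Lee, Shen and Tian (2021) for a uniform target. If $\pi$ has Poincaré constant $C_P$, each move multiplies the $\chi^2$-divergence to $\pi$ by at most
$$(1+h/C_P)^{-2}\tag{1}$$
(Chen, Chewi, Salim and Wibisono, 2022; Kook, Vempala and Zhang, 2024).

### 2.3 Cost comparisons of walks

| Random walk | Steps | Cost per step | Cost per sample |
|---|---|---|---|
| Dikin | $nd$ | $nd^{\omega-1}$ | $n^2d^{\omega}$ |
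| Vaidya | $n^{1/2}d^{3/2}$ | $nd^{\omega-1}$ | $n^{3/2}d^{\omega+1/2}$ |
| John (2018 analysis) | $d^{5/2}$ | $nd^{\omega-1}$ | $nd^{\omega+3/2}$ |
| Weighted Dikin (2026) | $d^2$ | $nd^{\omega-1}$ | $nd^{\omega+1}$ |
| Gu et al. | $n$ | $nd^{\omega-1}$ | $n^2d^{\omega-1}$ |
| Amortized ball walk, isotropic $\mathcal K$ | $d^2$ | $n$ | $nd^2$ |
| **Anchored walk** | $d^{\varepsilon}$ | $\operatorname{nnz}(A)+d^{C/\varepsilon^2}$ | $d^{\varepsilon}\operatorname{nnz}(A)+d^{C/\varepsilon^2}$ |

**Table 1.** Upper bounds for constant warmness and accuracy, without logarithmic factors. Here $\omega$ is the matrix multiplication exponent. The last entry includes rounding, which uses polylogarithmically many warm draws.

### 2.4 Facts about log-concave distributions

**(F1)** A log-concave real random variable $X$ with standard deviation $\sigma$ has density at most $1/\sigma$ and satisfies $\mathbb P(|X-\mathbb EX|>t\sigma)\le e^{1-t}$. If $X\ge0$, then $\sigma\le\mathbb EX$ (Lovász and Vempala, 2007).

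**(F2)** We have $\Sigma^{1/2}\mathbb B\subseteq\mathcal K-x^\star\subseteq(d+1)\Sigma^{1/2}\mathbb B$ (Kannan, Lovász and Simonovits, 1995).

**(F3)** A density proportional to $e^{-V}$ with $\nabla^2V\succeq I/L$ on a convex domain has Poincaré constant at most $L$, and hence covariance at most $LI$ (Brascamp and Lieb, 1976).

**(F4)** Every log-concave distribution $\mu$ has Poincaré constant at most $C\|\operatorname{Cov}\mu\|$ (Bizeul, Klartag and Lehec, 2026, Theorem 1.1).

**(F5)** An isotropic log-concave vector $X$ satisfies $\|\mathbb E[\langle X,u\rangle XX^\top]\|_F^2\le8\|u\|^2$ for all $u$. This is inequality (11) of the same paper, which builds on work of Chen and Klartag, Bizeul, and Letwin.

## 3 Main results

Throughout, $\varepsilon,\delta\in(0,1/2]$, the distribution $\mu_0$ is $M$-warm for a known $M$, and
$$D:=2dM.$$

### 3.1 Anchored walk

The walk uses a matrix $G$ with $\Sigma/\kappa\preceq G\preceq\Sigma$. We describe it in coordinates where $G=I$. For a large constant $C_0$ and a small constant $c_0$, set
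$$\Lambda=C_0\log\frac{nD\kappa}{\delta},\qquad \rho=\frac{c_0}{D^{\varepsilon/2}\Lambda^{3/2}},\qquad h=\frac{\rho^2}{128\,d^3\Lambda^2},\qquad Q=\lceil e^{\Lambda/3}\rceil.\tag{2}$$

**Algorithm 1 (one step from the state $x$).**

1. Set the *anchor* $\bar x\leftarrow x$ and compute all slacks at $\bar x$.
2. Repeat the following move $d^3$ times.
   - Draw $y\sim\mathcal N(x,hI)$.
   - Draw points from $\mathcal N(y,hI)$ until one lies in $\mathcal K$, and replace $x$ by it. If the first $Q$ points all miss $\mathcal K$, keep $x$.

Let $\mathcal T$ be the transition operator of a step. The anchor does not affect $\mathcal T$. Its purpose is to let all membership tests in the step share one pass over the constraints, as explained in Section 4.

### 3.2 Bounds for warm start

**Theorem 1.** *There is an algorithm that takes $(A,b)$ and $O(\log^2(nD/\delta)\log^{12}(2M))$ independent draws from $\mu_0$, and returns a point whose law is within $\delta$ of $\pi$ in total variation. Its expected number of operations is*
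$$\widetilde O\big(D^{\varepsilon}\operatorname{nnz}(A)+D^{C/\varepsilon^2}\big).$$

For $M\le\operatorname{poly}(d)$, rescaling $\varepsilon$ gives the bound in the abstract. For $n\ge D^{C/\varepsilon^2}$, the first term dominates. Chen et al. (2018) charge $O(nd^2)$ operations to a single Vaidya step, so in this regime an entire sample has a smaller cost bound, up to logarithms.

Two aspects are more demanding than in their theorem. We draw from $\mu_0$ polylogarithmically many times instead of once, and the cost is polynomial rather than logarithmic in $M$. All draws but one are used to compute $G$, which can be reused for later samples.

Theorem 1 combines the next two results.

**Theorem 2.** *Fix $G$ with $\Sigma/\kappa\preceq G\preceq\Sigma$. Then*
$$\|\mathcal T^k(\mu_0)-\pi\|_{\rm TV}\le\delta\qquad\text{for all }k\ge k_0:=\lceil C\kappa D^{\varepsilon}\Lambda^5\log(M/\delta)\rceil.$$
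*The first $k_0$ steps can be simulated, without error with probability at least $1-\delta$, at an expected cost of $\Lambda^C(\operatorname{nnz}(A)+D^{C/\varepsilon^2})$ per step.*

**Theorem 3.** *With the number of draws and operations stated in Theorem 1, one can compute a matrix $G$ such that, with probability at least $1-\delta$,*
$$\frac{\Sigma}{C\log^4(2M)}\preceq G\preceq\Sigma.$$

An empirical covariance matrix cannot give Theorem 3, since it is singular for fewer than $d$ draws.

### 3.3 A lower bound

**Proposition 4.** *Fix any pattern of $z$ nonzero positions in $n-2d$ rows. There is a family of polytopes whose matrices consist of these rows and $2d$ further rows with $O(d)$ nonzeros in total, and which have a common $4$-warm distribution, with the following property. An algorithm with total variation error at most $1/8$ on the whole family reads at least $z/4$ entries in expectation on some member, even if warm draws are free.*

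### 3.4 Proof sketch

During a step, a fixed unit linear function of the state changes by at most $\rho$. Skipping the constraints whose slack at the anchor exceeds $\rho$ is not enough, because a fraction $\rho$ of them may remain. We therefore group nearly parallel constraints and track one representative per group. A constraint whose normal is within $\theta$ of its representative is then known to accuracy $\rho\theta$, so it needs attention only inside a cap of that depth. The main geometric lemma shows that, for almost all constraints, this cap has negligible volume.

For rounding, we differentiate a Langevin trajectory with respect to a constant force. By the representation of Helffer and Sjöstrand (1994), the expected derivative is a covariance matrix. Each derivative is bounded in operator norm, so polylogarithmically many trajectories suffice to estimate it. We improve $G$ in phases, as in Jia et al. (2021).

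## 4 Per iteration cost

We now describe the membership test. Write $G=FF^\top$ and replace $x$ by $F^{-1}x$, so that $\Sigma\succeq I$. The transformed rows, still called $a_i$, are never formed. After computing $Fx$ in $O(d^2)$ operations, we can evaluate any slack from its original sparse row. By (F2), the dilate $\mathcal K^+=x^\star+(1+1/d)(\mathcal K-x^\star)$ satisfies
$$\mathcal K+\tfrac1d\mathbb B\subseteq\mathcal K^+,\qquad\operatorname{vol}\mathcal K^+\le e\operatorname{vol}\mathcal K.\tag{3}$$

The test has a parameter $p=D^{-c}$, where $c\ge1$ is a constant. Let $N=D^{Cc^3/\varepsilon^2}$ be the covering bound in Lemma 6 below.

**Projection:** Put $m=\lceil C\Lambda\rceil$. An $m\times d$ Gaussian matrix can be applied to all rows in $O(m(\operatorname{nnz}(A)+d^2))$ operations. We use one such matrix to estimate the row norms and rescale the constraints, and then draw a second one, $\Pi$. By the Johnson–Lindenstrauss lemma, with suitable scaling the event
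$$\mathcal G=\big\{\tfrac12\le\|a_i\|\le1\ \text{ and }\ \|a_i-a_j\|\le\|\Pi(a_i-a_j)\|\le2\|a_i-a_j\|\ \text{ for all }i,j\big\}$$
has probability at least $1-n^2e^{-\Lambda}$.

**Groups:** We cluster with randomly shifted grids, a standard device in nearest neighbor search. Give constraint $i$ a weight $w_i$ equal to its share of the nonzeros of $A$. The *levels* are $\theta=2,1,\frac12,\dots,\theta_{\min}$, where $p/2<\theta_{\min}\le p$. For each level $\theta\le1$, partition $\mathbb R^m$ by a uniformly shifted grid of side $\theta/\sqrt m$. A cube is *heavy* if the points $\Pi a_i$ in it have total weight at least $p/N$.

Let $\theta_i$ be the smallest level at which $\Pi a_i$ lies in a heavy cube, with $\theta_i=2$ if there is none. Constraints with the same level and the same cube form a group, and those of level $2$ form a single group. There are $O((N/p)\log(2/p))$ groups. Choose one row in each group, and let $a_i^\circ$ be the chosen row in the group of $i$. On $\mathcal G$, the vectors
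$$v_i=(a_i-a_i^\circ)/\theta_i$$
have norm at most one.

**Queries:** When an anchor $\bar x\in\mathbb R^d$ is set, sort each group by $s_i(\bar x)$. For a query $x$, define
$$\hat s_i=s_i(\bar x)-\langle a_i^\circ,x-\bar x\rangle.$$
One inner product per group gives access to these numbers in sorted order. The test has two stages.

1. If $\hat s_i<-\rho\theta_i$ for some $i$, reject.
2. Otherwise, visit the groups in decreasing order of level and evaluate $s_i(x)$ for each $i$ with $\hat s_i<\rho\theta_i$. Reject at the first negative value, and accept if there is none.

Call a query *admissible* if $x\in\mathcal K^+$ and $|\langle v_i,x-\bar x\rangle|\le\rho$ for all $i$.

**Lemma 5.** *Suppose that $\Sigma\succeq I$. On $\mathcal G$, there is a function $\ell:\mathcal K^+\to[0,1]$, which does not depend on the anchor, such that every admissible query $x$ is answered correctly in $O(\ell(x)\operatorname{nnz}(A))+D^{Cc^3/\varepsilon^2}$ operations. Over the randomness of the construction,*
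$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{\mathcal K^+}\ell(x)\,dx\Big]\le Cp\log(2/p)\operatorname{vol}\mathcal K.$$

In all circumstances, a query costs at most $O(\operatorname{nnz}(A))+D^{Cc^3/\varepsilon^2}$.

## 5 Proofs

### 5.1 Auxiliary results

The geometric input is a bound on the number of essentially different caps. For a convex body $\mathcal P$ and $\xi\in\mathbb R^d$, define
$$\mathcal C_\xi=\Big\{x\in\mathcal P:\ \langle\xi,x\rangle\ge\max_{y\in\mathcal P}\langle\xi,y\rangle-1\Big\}.$$
This is the cap with normal $\xi$ and depth $1/\|\xi\|$.

**Lemma 6.** *Let $\mu$ be uniform on a convex body $\mathcal P\subset\mathbb R^d$ with $\operatorname{Cov}\mu\succeq I/4$, and let $p=D^{-c}$ with $c\ge1$. The set $\Xi=\{\xi:\mu(\mathcal C_\xi)\ge p\}$ can be covered by $N=D^{Cc^3/\varepsilon^2}$ balls of radius $R=16D^{\varepsilon/2}$.*

The next lemma keeps queries admissible. It is a form of the forward–backward martingale decomposition (Lyons and Zheng, 1988; Naor, Peres, Schramm and Sheffield, 2006).

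**Lemma 7.** *Let $(X_j)$ be a stationary reversible Markov chain, and let $f$ satisfy $\mathbb P(|f(X_1)-f(X_0)|>u)\le\eta$. For $\Lambda\ge1$,*
$$\mathbb P\big(|f(X_k)-f(X_0)|>3u\sqrt{k\Lambda}\big)\le k\eta+4e^{-\Lambda}.$$

The last two lemmas concern rounding. Suppose that $\Sigma\succeq I$ and $0<h\le1\le L$. Let $\tilde\pi=\pi*\mathcal N(0,hI)$ and $\nu_z(y)\propto\tilde\pi(y)e^{-\|y-z\|^2/(2L)}$. For $x\sim\mu_0$, put
$$Y=x+\sqrt h\,\zeta,\qquad Z=Y+\sqrt L\,\zeta',\qquad\bar\Sigma=\mathbb E\operatorname{Cov}(\nu_Z).\tag{4}$$

**Lemma 8.** *With $\alpha=C\log^2(2M)\ge2$,*
$$\frac1\alpha\min\Big\{1,\frac{L}{\alpha\|\Sigma\|}\Big\}\,\Sigma\preceq\bar\Sigma\preceq\alpha\Sigma.$$

**Lemma 9.** *Take $L=4\alpha^3$ and $\Lambda=C_0\log(nD)$, with $\rho,h$ given by (2). From one draw of $\mu_0$, one can compute a symmetric matrix $\hat J$ with $\|\hat J\|\le2L$ and $\|\mathbb E\hat J-\bar\Sigma\|\le1/2$. The computation always stops within $\widetilde O(D^\varepsilon\operatorname{nnz}(A)+D^{C/\varepsilon^2})$ operations.*

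Lemmas 5 and 6 are proved in Sections 5.5 and 5.6. Lemmas 7, 8 and 9 are proved in Appendices A, B and C.

### 5.2 Proof of Theorem 2

Work in coordinates with $I\preceq\Sigma\preceq\kappa I$. The first $k_0$ steps contain at most $(D\kappa\Lambda)^C$ moves. Here and below, $C$ does not depend on $C_0$. We choose $C_0$ large enough that each occurring quantity of the form $(nD\kappa\Lambda)^Ce^{-\Lambda/3}$ is at most $\delta/2$.

**Step (A): mixing.** Let
$$\psi(y)=\mathbb P(y+\sqrt h\,\zeta\in\mathcal K).$$
At stationarity, $y$ has density $\psi/\operatorname{vol}\mathcal K$. Given $y$, a move keeps $x$ with probability $(1-\psi(y))^Q$ and otherwise resamples it from its conditional law. Moves are therefore reversible with respect to $\pi$.

Except with probability $e^{-\Lambda}$, we have $\|\zeta\|\le3\sqrt{d\Lambda}$, and hence
$$\sqrt h\,\|\zeta\|\le1/(3d).\tag{5}$$
By (3) and the inequality $\psi(1-\psi)^Q\le1/Q$, a stationary move exhausts its trials with probability at most $e^{-\Lambda}+e/Q$. Starting from $\mu_0$, the walk thus agrees with In-and-Out for $k_0d^3$ moves with probability at least $1-\delta/2$.

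By (1) and (F4), In-and-Out is within $\delta/2$ of $\pi$ after $C\kappa h^{-1}\log(M/\delta)\le k_0d^3$ moves. This proves the bound for $k=k_0$. Further steps cannot increase the distance to $\pi$.

**Step (B): admissibility.** Build the test with $c=4$. The exact walk is independent of this construction, so we may condition on a realization in $\mathcal G$. Put $u=2\sqrt{2h\Lambda}$. Except with probability $CnQe^{-\Lambda}$, every query $x'$ in a move from $x$ lies in $\mathcal K^+$ and satisfies $|\langle v_i,x'-x\rangle|\le u$ for all $i$.

Apply Lemma 7 to the chain of moves, with $f=\langle v_i,\cdot\rangle$. A step has $d^3$ moves, and
$$3u\sqrt{d^3\Lambda}+u\le\rho.$$
Take a union bound and multiply by $M$. The probability that $\mathcal G$ fails or that some query is inadmissible is at most $(nD\kappa\Lambda)^CQe^{-\Lambda}\le\delta$. Outside this event, the simulation is exact. There are never more than $k_0d^3Q$ queries, so the event contributes at most the cost of one query to the expected running time.

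**Step (C): cost.** The expected number of queries of a stationary move that land in a set $S$ is at most
$$\int\frac{\psi(y)}{\operatorname{vol}\mathcal K}\cdot\frac{\mathbb P(y+\sqrt h\,\zeta\in S)}{\psi(y)}\,dy=\frac{\operatorname{vol}S}{\operatorname{vol}\mathcal K}.$$
From $\mu_0$ it is at most $M$ times larger. By Lemma 5, independence and (3), the admissible queries in one step have expected cost at most
$$Cd^3M\big(p\log(2/p)\operatorname{nnz}(A)+D^{C/\varepsilon^2}\big).$$
Since $d^3Mp\le1$, adding the cost of the construction and the anchors completes the proof. ∎

### 5.3 Proof of Theorems 3 and 1

**Initialization.** Draw $x\sim\mu_0$ and let $H=\sum_ia_ia_i^\top/s_i(x)^2$. The Dikin ellipsoid $x+H^{-1/2}\mathbb B$ lies in $\mathcal K$, so (F2) gives $H^{-1}\preceq(d+1)^2\Sigma$. By (F1), with probability at least $1-\delta/4$,
$$s_i(x)\ge\frac{\delta}{4nM}(a_i^\top\Sigma a_i)^{1/2}\quad\text{for all }i.$$
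In that case $\operatorname{tr}(H\Sigma)\le n(4nM/\delta)^2$.

A sparse subspace embedding gives $\tilde H$ with $H\preceq\tilde H\preceq2H$, with probability $1-\delta/4$, in $\widetilde O(\operatorname{nnz}(A)+d^3)$ operations (Cohen, 2016). Hence $G=\tilde H^{-1}/(d+1)^2$ satisfies $\Sigma/\kappa\preceq G\preceq\Sigma$ with $\kappa=(nD/\delta)^C$.

**One phase.** Pass to coordinates with $G=I$. Average $O(L^2\log(nD/\delta))$ independent copies of the estimator in Lemma 9, using fresh draws. By the matrix Hoeffding inequality (Tropp, 2012), the average $\bar J$ satisfies $\|\bar J-\bar\Sigma\|\le1$ except with probability $(\delta/(nD))^C$. Set
$$G'=\frac{\bar J+I}{\alpha+2}.$$
Lemma 8 and $I\preceq\Sigma\preceq\kappa I$ give
$$\frac{\Sigma}{\max\{2\alpha^2,\kappa/2\}}\preceq\frac{\bar\Sigma}{\alpha+2}\preceq G'\preceq\frac{\bar\Sigma+2I}{\alpha+2}\preceq\Sigma.$$
After $O(\log(nD/\delta))$ phases we reach $\kappa=2\alpha^2$. An update that is not positive definite is discarded, so the operation count holds even when a phase fails. This proves Theorem 3.

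For Theorem 1, define $\Lambda$ by (2) with $\kappa=2\alpha^2$ and accuracy $\delta/3$. Compute $G$ with failure probability $e^{-\Lambda}$, and run the walk from a fresh draw. The total error is at most $\delta$. Since the walk makes at most $k_0d^3Q\le e^\Lambda$ queries, a failure of the rounding does not affect the expected cost bound. ∎

### 5.4 Proof of Proposition 4

Let $\mathcal K_0=\{0\le x_1\le1,\ 0\le x_j-x_1\le1/10\text{ for }j\ge2\}$. Add the prescribed rows with nonzero entries $1/(10d)$ and right-hand side $1$. These rows are redundant.

Changing any one of these entries to $2$ produces a polytope that contains $\mathcal K_0\cap\{x_1\le1/4\}$ and lies in $\mathcal K_0\cap\{x_1\le1/2\}$. The uniform distribution on $\mathcal K_0\cap\{x_1\le1/4\}$ is $4$-warm for all these polytopes and for $\mathcal K_0$.

The output must satisfy $x_1>1/2$ with probability at least $3/8$ on $\mathcal K_0$, and with probability at most $1/8$ after a change. On $\mathcal K_0$, each of the $z$ entries is therefore read with probability at least $1/4$. ∎

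### 5.5 Proof of Lemma 5

An admissible query has $|\hat s_i-s_i(x)|\le\rho\theta_i$ for all $i$, which proves correctness. For each level $\theta$, define
$$\mathcal K_\theta=\{x\in\mathcal K^+:s_j(x)\ge-2\rho\theta\text{ for all }j\},\qquad S_{i,\theta}=\{x\in\mathcal K_\theta:s_i(x)\le2\rho\theta\}.$$

Suppose that constraint $i$ is evaluated in the second stage. All constraints of higher level are then satisfied. The others passed the first stage, so they satisfy $s_j(x)\ge-2\rho\theta_j\ge-2\rho\theta_i$. Also $s_i(x)\le2\rho\theta_i$. Thus $x\in S_{i,\theta_i}$, and the cost bound holds with
$$\ell(x)=\sum_iw_i\mathbf 1\{x\in S_{i,\theta_i}\}.$$

Condition on projections in $\mathcal G$, leaving the grids random. Let $\mu_\theta$ be uniform on $\mathcal K_\theta$. By (3), $\mu_\theta\ge\pi/e$, so $\operatorname{Cov}\mu_\theta\succeq I/4$. Put
$$I_\theta=\{i:\mu_\theta(S_{i,\theta})>p\}.$$
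By (F1), $\mu_\theta(S_{i,\theta})\le16\rho\theta$, so $I_{\theta_{\min}}$ is empty.

Now let $\theta>\theta_{\min}$. The set $S_{i,\theta}$ is contained in the cap $\mathcal C_\xi$ of $\mathcal K_\theta$ with $\xi=a_i/(4\rho\theta)$. By Lemma 6, the rows indexed by $I_\theta$ split into at most $N$ classes of diameter at most $8R\rho\theta$. Their images under $\Pi$ have diameter at most $16R\rho\theta$.

The grid at level $\theta/2$ has side $\theta/(2\sqrt m)$, and its coordinate shifts are independent. The expected number of its cubes met by one class is therefore at most
$$(1+32R\rho\sqrt m)^m\le e,$$
provided $c_0$ is small enough. If $\theta_i=\theta$, the cube containing $\Pi a_i$ at level $\theta/2$ is not heavy. Consequently,
$$\mathbb E\sum_{i\in I_\theta:\ \theta_i=\theta}w_i\le eN\cdot\frac pN=ep.$$
Every constraint with $i\notin I_{\theta_i}$ has $\mu_{\theta_i}(S_{i,\theta_i})\le p$. Summing over the $O(\log(2/p))$ levels and using (3) proves the lemma. ∎

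### 5.6 Proof of Lemma 6

The map $\xi\mapsto(\operatorname{Cov}\mu)^{1/2}\xi$ has a $2$-Lipschitz inverse. It therefore suffices to treat isotropic $\mu$ and obtain radius $8D^{\varepsilon/2}$. In this case, (F1) gives $\|\xi\|\le1/p$ on $\Xi$.

We construct a random subspace $U$. For each fixed $\xi\in\Xi$, we show that with inverse-polynomial probability $U$ has bounded dimension and passes close to $\xi$.

**Localization.** Let $(\mu_t)$ be the stochastic localization of Eldan (2013), driven by a Brownian motion $W$. It is a process of log-concave probability densities on $\mathcal P$ that starts at $\mu$. Its means $m_t$ and invertible covariances $\Sigma_t$ satisfy
$$d\mu_t(x)=\langle x-m_t,\Sigma_t^{-1/2}dW_t\rangle\,\mu_t(x),\qquad d\Sigma_t=\Sigma_t^{1/2}\Big(\sum_kH_k\,dW_{t,k}\Big)\Sigma_t^{1/2}-\Sigma_t\,dt.$$
Here $H_k=\mathbb E[X_kXX^\top]$, where $X=\Sigma_t^{-1/2}(x-m_t)$ and $x\sim\mu_t$. Set
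$$r=30/\varepsilon,\qquad T=r^{-2}\log D.$$
Draw $t^*$ uniformly from $[0,T]$, independently of $W$. Let $U$ be the span of the eigenvectors of $\Sigma_{t^*}$ with eigenvalues below $D^{-\varepsilon}$.

**Step (A): steering toward a cap.** Fix $\xi\in\Xi$. Let $m_t^\xi$ be the mean of $\mu_t$ conditioned on $\mathcal C_\xi$, and put
$$g_t=\Sigma_t^{-1/2}(m_t^\xi-m_t),\qquad\Phi_t=-\log\mu_t(\mathcal C_\xi)\ge0.$$
Itô's formula gives $d\Phi_t=-\langle g_t,dW_t\rangle+\frac12\|g_t\|^2dt$, and $\Phi_0\le c\log D$.

Let $\tau$ be the first time that $\int_0^t\|g_s\|^2ds$ reaches $T/100$, truncated at $T$. Put $\beta=1+1000cr^2$. By Girsanov's theorem, there is a law $\mathbb Q$ under which $W$ has drift $\beta g_t\mathbf 1_{t\le\tau}$ and $t^*$ remains independent and uniform. The stopping ensures Novikov's condition and gives
$$\operatorname{KL}(\mathbb Q\|\mathbb P)\le\beta^2T\le Cc^2r^2\log D.\tag{6}$$

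Up to time $\tau$, the drift of $\Phi$ under $\mathbb Q$ is $-(\beta-\frac12)\|g_t\|^2$. Since $\Phi_\tau\ge0$,
$$\mathbb E_{\mathbb Q}\int_0^\tau\|g_t\|^2dt\le\frac{c\log D}{\beta-1/2}\le\frac T{1000}.$$
Thus $\mathbb Q(\tau<T)\le0.1$. When $\tau=T$, at most a fraction $0.04$ of the times have $\|g_t\|>1/2$. It follows that $\mathbb Q(\|g_{t^*}\|\le1/2)\ge0.86$.

On this event, consider the nonnegative function $s(x)=\max_{\mathcal P}\langle\xi,\cdot\rangle-\langle\xi,x\rangle$. Its standard deviation under $\mu_{t^*}$ is $\sigma=(\xi^\top\Sigma_{t^*}\xi)^{1/2}$. By (F1),
$$\sigma\le s(m_{t^*})\le s(m_{t^*}^\xi)+\sigma\|g_{t^*}\|\le1+\sigma/2.$$
Hence $\sigma\le2$, and
$$\operatorname{dist}(\xi,U)\le2D^{\varepsilon/2}.\tag{7}$$

**Step (B): few directions become thin.** We use a spectral potential that passes from exponential to quadratic growth, in the spirit of Guan (2024). The convex function $\varphi(u)=\log^2(1+e^{ru})$ satisfies
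$$0\le\varphi''\le2r\varphi',\qquad(\varphi')^2\le4r^2\varphi.\tag{8}$$
Both follow by differentiating and using $e^{ru}/(1+e^{ru})\le\min\{1,\log(1+e^{ru})\}$.

For the eigenvalues $\lambda_j$ of $\Sigma_t$, define
$$u_j=-\log\lambda_j-\frac{\log D}r-25rt,\qquad\Psi_t=\sum_j\varphi(u_j).$$
Then $\Psi_0\le d/D^2\le1$. Write $\varphi_j'=\varphi'(u_j)$. Itô's formula for the trace of a matrix function, expressed in an eigenbasis of $\Sigma_t$, gives
$$d\Psi_t=-\langle\chi_t,dW_t\rangle+\Big[(1-25r)\sum_j\varphi_j'+\frac12\sum_{i,j,k}\Gamma_{ij}(H_k)_{ij}^2\Big]dt,$$
where
$$\chi_{t,k}=\sum_j\varphi_j'(H_k)_{jj},\qquad\Gamma_{ij}=\frac{\lambda_i\varphi_j'-\lambda_j\varphi_i'}{\lambda_i-\lambda_j}.$$
For equal eigenvalues, $\Gamma_{ij}$ is defined by continuity.

If $\lambda_i>\lambda_j$, then (8) gives $0\le\varphi_j'-\varphi_i'\le2r\varphi_j'\log(\lambda_i/\lambda_j)$. Therefore
$$\Gamma_{ij}=\varphi_j'+\frac{\varphi_j'-\varphi_i'}{\lambda_i/\lambda_j-1}\le(1+2r)(\varphi_i'+\varphi_j').$$
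By (F5) and the symmetry of the third moment tensor, $\sum_{j,k}(H_k)_{ij}^2\le8$ for each $i$. The bracketed drift is thus at most $(9-9r)\sum_j\varphi_j'\le0$. Also, (F5) and (8) give $\|\chi_t\|\le6r\sqrt{\Psi_t}$.

Under $\mathbb Q$, concavity now shows that $\sqrt{1+\Psi_t}$ has drift at most $3r\beta\|g_t\|\mathbf 1_{t\le\tau}$. Its martingale part has a bounded integrand. Since $\int_0^\tau\|g_t\|dt\le T/10$,
$$\mathbb E_{\mathbb Q}\sqrt{1+\Psi_{t^*}}\le\sqrt2+r\beta T\le Ccr\log D.$$
An eigenvalue below $D^{-\varepsilon}$ has $ru_j\ge(30-1-25)\log D$, so it contributes at least $\log^2D$ to $\Psi_{t^*}$. By Markov's inequality, with $\mathbb Q$-probability at least $0.9$,
$$\dim U\le q:=Cc^2r^2.\tag{9}$$

**Step (C): counting.** Let $E_\xi$ be the event that (7) and (9) both hold. We have shown that $\mathbb Q(E_\xi)\ge1/2$. Data processing gives
$$\operatorname{KL}(\mathbb Q\|\mathbb P)\ge\tfrac12\log\frac1{\mathbb P(E_\xi)}-\log2,$$
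so (6) implies $\mathbb P(E_\xi)\ge D^{-Cc^2r^2}$. The law $\mathbb P$ does not depend on $\xi$.

Let $\Xi'$ be a maximal $8D^{\varepsilon/2}$-separated subset of $\Xi$. For any outcome, the points $\xi\in\Xi'$ for which $E_\xi$ holds project to $4$-separated points in the ball of radius $1/p$ in $U$. There are at most $(1+1/p)^q$ of them. Taking expectations yields
$$|\Xi'|\le(1+1/p)^qD^{Cc^2r^2}\le D^{Cc^3/\varepsilon^2}.$$
By maximality, the balls of radius $8D^{\varepsilon/2}$ around $\Xi'$ cover $\Xi$. ∎

## 6 Discussion

For polytopes with many constraints, Theorem 1 and Proposition 4 determine the cost of sampling from a warm distribution up to a factor $\widetilde O(d^\varepsilon)$. The argument uses the dimension-free bound (F5) in an essential way: a logarithmic loss there would make the number of groups quasi-polynomial.

Several questions remain. We have not optimized the additive polynomial, and its degree is too large for practical use. We do not know whether $d^\varepsilon$ can be replaced by a polylogarithm while keeping that term polynomial. Our rounding uses independent draws so that $G$ is independent of the chain's starting point. It would be interesting to obtain the same running time from a single draw, or from a deterministic interior point.

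## Appendix A. Proof of Lemma 7

Let $F(x,y)$ be $f(y)-f(x)$ clipped to $[-u,u]$, and put $\bar F(x)=\mathbb E[F(X_0,X_1)\mid X_0=x]$. Define
$$S=\sum_{j=1}^k\big(F(X_{j-1},X_j)-\bar F(X_{j-1})\big),\qquad S'=\sum_{j=1}^k\big(F(X_j,X_{j-1})-\bar F(X_j)\big).$$
The first is a sum of martingale differences. By reversibility, so is the second when read backward. The Azuma–Hoeffding inequality bounds both in absolute value by $u\sqrt{2k\Lambda}$, except with probability $4e^{-\Lambda}$. Since $F$ is antisymmetric,
$$2\sum_{j=1}^kF(X_{j-1},X_j)=S-S'+\bar F(X_0)-\bar F(X_k).$$
Except with probability $k\eta$, no increment is clipped, and the left side equals $2(f(X_k)-f(X_0))$. The claim follows from $|\bar F|\le u$. ∎

## Appendix B. Proof of Lemma 8

The distribution $\tilde\pi$ is log-concave, with covariance between $\Sigma$ and $2\Sigma$. In this proof, warmness is relative to $\tilde\pi$. In particular, $Y$ is $M$-warm.

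Fix $u\ne0$, and let $\sigma$ be the standard deviation of $\langle u,\cdot\rangle$ under $\tilde\pi$. Let $m(z)$ and $w(z)$ be its mean and standard deviation under $\nu_z$. Then $u^\top\bar\Sigma u=\mathbb Ew(Z)^2$.

**Upper bound.** If $Y\sim\tilde\pi$, then $\nu_Z$ is the conditional law of $Y$ given $Z$. Jensen's inequality and (F1) then give $\mathbb Ew(Z)^{2q}\le(Cq\sigma)^{2q}$ for $q\ge1$. For $M$-warm $Y$, it follows that $\mathbb Ew(Z)^2\le M^{1/q}(Cq\sigma)^2$. Take $q=1+\log M$.

**Regularity.** By (F3), $\operatorname{Cov}\nu_z\preceq LI$. Differentiation gives
$$\nabla m=L^{-1}\operatorname{Cov}_{\nu_z}(\langle u,y\rangle,y),\qquad\nabla w^2=L^{-1}\operatorname{Cov}_{\nu_z}\big((\langle u,y\rangle-m)^2,y\big).$$
Cauchy–Schwarz and (F1) bound their norms by $w/\sqrt L$ and $Cw^2/\sqrt L$. Integrating along a segment shows that
$$\|z'-z\|\le\sqrt L\quad\Longrightarrow\quad w(z')+|m(z')-m(z)|\le Cw(z).\tag{10}$$

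**Transport.** Let $\eta_s$ be the Langevin flow toward $\tilde\pi$ from an $M$-warm law, and let $C_P$ be the Poincaré constant of $\tilde\pi$. The quadratic Wasserstein distance satisfies
$$W_2(\eta_s,\eta_{s+t})^2\le t\operatorname{KL}(\eta_s\|\tilde\pi)$$
(Otto and Villani, 2000). Moreover, $\operatorname{KL}(\eta_s\|\tilde\pi)\le\min\{\log M,Me^{-2s/C_P}\}$. Summing over intervals of length $C_P\log(2M)$ and using (F4) gives
$$W_2(\eta_0,\tilde\pi)\le C\|\Sigma\|^{1/2}\log(2M).\tag{11}$$

**Lower bound.** Let $q_{1/2}$ and $q_{3/4}$ be the median and upper quartile of $\langle u,\cdot\rangle$ under $\tilde\pi$. Replacing $u$ by $-u$ if necessary, assume that $\mathbb P(\langle u,Y\rangle\le q_{1/2})\ge1/2$. By (F1), $q_{3/4}-q_{1/2}\ge\sigma/4$.

Let $Y'$ have the $4$-warm law obtained by conditioning $\tilde\pi$ on $\langle u,\cdot\rangle\ge q_{3/4}$. Couple it optimally with $Y$, independently of $\zeta'$. By (11), there is $b=C\|\Sigma\|^{1/2}\log(2M)$ such that $\mathbb P(\|Y'-Y\|>b)\le1/16$. Put
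$$\gamma=\min\{1,\sqrt L/b\},\qquad Y_\gamma=(1-\gamma)Y+\gamma Y',\qquad Z_\gamma=Y_\gamma+\sqrt L\,\zeta'.$$

Displacement interpolation preserves an upper bound on the density relative to a log-concave measure (McCann, 1997; Villani, 2009, Chapter 19). Thus $Y_\gamma$ is $4M$-warm. By (F1) applied to $\nu_z$ and warmness, for $t=C\log(2M)$ each of the inequalities
$$|\langle u,Y\rangle-m(Z)|\le t\,w(Z),\qquad|\langle u,Y_\gamma\rangle-m(Z_\gamma)|\le t\,w(Z_\gamma)$$
fails with probability at most $1/16$.

With probability at least $1/4$, both inequalities hold, $\langle u,Y\rangle\le q_{1/2}$, and $\|Z_\gamma-Z\|\le\sqrt L$. On this event, (10) gives
$$\gamma\sigma/4\le\langle u,Y_\gamma-Y\rangle\le Ct\,w(Z).$$
Hence $\mathbb Ew(Z)^2\ge\gamma^2\sigma^2/(Ct^2)$, which is the claimed bound. ∎

## Appendix C. Proof of Lemma 9

### C.1 The continuous estimator

Draw $(Y,Z)$ as in (4). The potential of $\nu_Z$ is $V(y)=-\log\psi(y)+\|y-Z\|^2/(2L)$, with $\psi$ as in Section 5.2. Let $m_y$ and $S_y$ be the mean and covariance of $\mathcal N(y,hI)$ conditioned on $\mathcal K$. Then
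$$\nabla V(y)=\frac{y-m_y}h+\frac{y-Z}L,\qquad\nabla^2V(y)=\frac Ih-\frac{S_y}{h^2}+\frac IL.\tag{12}$$
By (F3), $I/L\preceq\nabla^2V\preceq2I/h$. Differentiating $S_y$ and applying (F5) shows that $\nabla^2V$ is $3h^{-3/2}$-Lipschitz in operator norm.

Put $T=\lceil L\log(20LM)\rceil$. Run
$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dW_t,\qquad Y_0=Y,$$
and on $[T,2T]$ solve
$$\dot J_t=I-\nabla^2V(Y_t)J_t,\qquad J_T=0.$$
Then $J_t=\int_T^t(\partial Y_t/\partial Y_s)\,ds$. The integrand has norm at most $e^{-(t-s)/L}$, so $\|J_t\|\le L$.

Let $P_t$ be the semigroup given $Z$, and write $f_u=\langle u,\cdot\rangle$. If $Y_T$ had conditional law $\nu_Z$, integration by parts would give
$$u^\top\mathbb E[J_{2T}\mid Z]\,v=\int_0^T\!\!\int\langle\nabla P_tf_u,\nabla f_v\rangle\,d\nu_Z\,dt=\operatorname{Cov}_{\nu_Z}(f_u,f_v)-\operatorname{Cov}_{\nu_Z}(P_Tf_u,f_v).$$
For unit vectors $u,v$, the last term is at most $Le^{-T/L}$ in absolute value, by (F3).

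The actual pair $(Y_0,Z)$ has a density $f\le M$ with respect to the joint law obtained from $x\sim\pi$. Applying the spectral gap conditionally on $Z$ gives
$$\|P_Tf-\mathbb E[f\mid Z]\|_1\le e^{-T/L}\|f\|_2\le\sqrt M\,e^{-T/L}.$$
Combining the two errors,
$$\|\mathbb EJ_{2T}-\bar\Sigma\|\le L(1+\sqrt M)e^{-T/L}\le1/10.\tag{13}$$

### C.2 Discretization

Let $B=\lceil\max\{100,d,M,T,1/h,\Lambda\}\rceil\le(D\Lambda)^C$. Use the time step $\tau=B^{-24}$, put $t_j=j\tau$, and set $\Delta=(\rho/(18\Lambda))^2\ge\tau$. Build a fresh membership test, whose constant $c$ is chosen in Section C.3.

With probability at least $1-2B^{-4}$, the event $\mathcal G$ holds and, at all grid times in $[0,2T]$:

- **(a)** $\|Y_t-Y_{t_j}\|\le B^{-10}$ for $t\in[t_j,t_{j+1}]$.
- **(b)** $\operatorname{dist}(Y_{t_j},\mathcal K)\le1/(3d)$ and $\psi(Y_{t_j})\ge B^{-31}$.
- **(c)** $|\langle v_i,Y_{t_j}-Y_{t_l}\rangle|\le\rho/2$ for all $i$ whenever $|t_j-t_l|\le\Delta$.

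We verify these at stationarity and then multiply the failure probabilities by $M$.

For (a), integrate the smoothness inequality $V(y-u)\le V(y)-\langle u,\nabla V(y)\rangle+\|u\|^2/h$ in exponential form. This gives $\mathbb Ee^{\langle u,\nabla V\rangle}\le e^{\|u\|^2/h}$. Except with probability $Cde^{-\Lambda}$, we thus have $\|\nabla V(Y_{t_j})\|\le B^2$ and $\sup_t\|W_t-W_{t_j}\|\le\sqrt{2d\Lambda\tau}$ over the interval. Grönwall's inequality gives (a), and the drift over the interval has norm at most $\sqrt\tau$.

For (c), apply Lemma 7 to the reversible chain $(Y_{t_j},Z)$ with $u=3\sqrt{\tau\Lambda}$. For (b), use (5) together with
$$\tilde\pi\big(\mathcal K^+\cap\{\psi<B^{-31}\}\big)\le eB^{-31}.$$
The union of these last events has probability at most $B^{-4}$. All other failures total at most $n^2B^Ce^{-\Lambda}\le B^{-4}$ when $C_0$ is large.

Suppose for now that membership is answered exactly. Starting from $\hat Y_0=Y$, iterate
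$$\hat Y_{j+1}=\hat Y_j-\tau g_j+\sqrt2(W_{t_{j+1}}-W_{t_j}).$$
From time $T$ onward, also iterate $\hat J_{j+1}=\hat J_j+\tau(I-H_j\hat J_j)$, starting from zero.

The vector $g_j$ and the symmetric matrix $H_j$ estimate (12) at $\hat Y_j$. They are computed from the empirical means of $\mathbf 1_{\mathcal K}$, $\zeta\mathbf 1_{\mathcal K}$ and $\zeta\zeta^\top\mathbf 1_{\mathcal K}$ over $B^C$ queries $\hat Y_j+\sqrt h\,\zeta$. If $\psi(\hat Y_j)\ge B^{-63}$, Chebyshev's inequality makes both estimation errors at most $B^{-9}$, except with conditional probability $B^{-30}$.

The map $y\mapsto y-\tau\nabla V(y)$ is nonexpansive. By (a), each accurate step therefore increases $\|\hat Y_j-Y_{t_j}\|$ by at most $3\tau B^{-9}$. Up to the first inaccurate estimate,
$$\|\hat Y_j-Y_{t_j}\|\le B^{-7}.\tag{14}$$
Cauchy–Schwarz applied to the Gaussian likelihood ratio then gives $\psi(\hat Y_j)\ge\psi(Y_{t_j})^2/e\ge B^{-63}$. By induction, all estimates are accurate, except with additional probability $B^{-4}$.

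On this event, $\|I-\tau H_j\|\le1$, and $\|H_j-\nabla^2V(Y_t)\|\le B^{-5}$ on $[t_j,t_{j+1}]$. Since $\|J_t\|\le B$ and $\|\dot J_t\|\le3B^2$, each step adds at most $2\tau B^{-4}$ to the error in $J$. The final error is at most $2B^{-3}$.

### C.3 Cost and bias

Move the anchor to the current $\hat Y_j$ every $\lfloor\Delta/\tau\rfloor$ iterations. This requires $O(T/\Delta)=\widetilde O(D^\varepsilon)$ anchors.

Except with probability $B^{-4}$, every query noise satisfies (5) and $\sqrt h\,|\langle v_i,\zeta\rangle|\le\sqrt{2h\Lambda}\le\rho/8$ for all $i$. Together with (b), (c) and (14), this makes all queries admissible. Hence, on an event $\mathcal E$ of probability at least $1-B^{-3}$, the test of Section 4 reproduces the exact answers and all the preceding error bounds hold.

If $\|y'-y\|^2\le h/d$, completing the square shows that the density of $\mathcal N(y',hI)$ is at most $e$ times that of $\mathcal N(y,h(1+1/d)I)$. The density of $Y_{t_j}$ is at most $M/\operatorname{vol}\mathcal K$. Consequently, the law of a query, restricted to the event (14) at its own iteration, has density at most $eM/\operatorname{vol}\mathcal K$.

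The run with exact answers is independent of the membership structure. By Lemma 5, the expected cost of all queries on $\mathcal E$ is at most
$$(D\Lambda)^{C_1}\big(p\log(2/p)\operatorname{nnz}(A)+D^{Cc^3/\varepsilon^2}\big),$$
where $C_1$ does not depend on $c$. Choose $c=C_1+1$. Including the anchors, the expected cost on $\mathcal E$ is then $\widetilde O(D^\varepsilon\operatorname{nnz}(A)+D^{C/\varepsilon^2})$.

Stop the run if its cost exceeds $100L$ times this bound, or if an estimate is undefined. Return the symmetric part of the final matrix if the run finishes and that part has norm at most $2L$. Otherwise return zero. By (13) and Markov's inequality, the bias is at most
$$\frac1{10}+2B^{-3}+3L\Big(B^{-3}+\frac1{100L}\Big)\le\frac12.\qquad∎$$
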